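\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{model}[theorem]{Model}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\TL}{\mathcal L_{\mathrm{TE}}}
\newcommand{\SL}{\mathcal L_{\mathrm{ST}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{\mathbf e}
\newcommand{\va}{\mathbf a}
\newcommand{\vn}{\mathbf n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Weak-to-Strong Generalization under Cross-Entropy:\\ Early Stopping Can Nearly Square the Loss, Repeatedly}
\author{Claude}
\date{Autonomous unpublished manuscript}

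\begin{document}
\maketitle

\begin{abstract}
A strong student trained only on the predictions of a weak teacher can outperform that teacher. For the square loss, \citet{medvedev} showed that the student's loss can be about the square of the teacher's, and that no choice of features, stopping time, convex regularizer or chain of students does better. We ask what the limit is under cross-entropy, the loss used in weak-to-strong experiments, and determine it for binary classification with noiseless labels.

Let the teacher have loss $\eps$. With any convex regularizer, the best possible student loss is $(1+o(1))\,\eps/\log(1/\eps)$. With early-stopped gradient flow it is $\eps^2\exp\sqrt{32\log(1/\eps)}$, up to logarithmic factors. This lower bound holds for arbitrary features, and it is attained in a linear random feature network where the student differs from the teacher in architecture only by its width. The improvement also compounds. The optimal exponent for a chain of $n$ early-stopped students is $2^n$, and a chain with suitable features boosts every better-than-chance teacher to arbitrarily small loss.
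\end{abstract}

\section{Introduction}

\citet{schapire} proved that a learner barely better than chance can be turned into an arbitrarily good one, provided that the true labels can be consulted in every round. In the weak-to-strong experiments of \citet{burns}, the true labels are consulted once. A weak teacher is fitted to them, and a strong student sees only the teacher's predictions. The student still improves on the teacher, and one would like to know how far this can go.

\citet{medvedev} gave an answer for the square loss. Write $\TL$ and $\SL$ for the teacher and student losses. They showed that $\SL=\tilde O(\TL^2)$ occurs in random feature networks, and that $\SL=\Omega(\TL^2)$ for every choice of features. Their lower bound treats early stopping and convex regularization alike, because both produce predictors that cannot be improved by shrinking toward zero. It also survives bootstrapping, in which each student teaches the next.

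The students of \citeauthor{burns} are trained with cross-entropy on the teacher's soft labels. What is the limit for that loss? Are early stopping and explicit regularization still equally powerful? Is a chain of students still no better than one?

We answer all three questions with matching upper and lower bounds. {\bf Convex regularization gains at most a logarithmic factor} (Theorem~\ref{thm:reg}). In contrast, {\bf the best loss of an early-stopped student is}
\begin{equation}\label{eq:law}
\SL=\tilde\Theta\Big(\TL^2\,\exp\sqrt{32\log(1/\TL)}\Big).
\end{equation}
No feature space does better (Theorem~\ref{thm:lower}), and a linear random feature network does this well (Theorem~\ref{thm:upper}). The exponent $2$ has a different origin from the one for the square loss. Gradient flow can reach almost twice the logits that its training objective justifies, by traveling along a half circle, and the second factor in \eqref{eq:law} is the cost of that turn. Since the logits can be doubled again, {\bf the exponent for $n$ students is $2^n$} (Theorem~\ref{thm:chain}), and {\bf any teacher with an edge can be boosted} (Theorem~\ref{thm:boost}). None of this is possible with Gaussian features, where at least half of the teacher's loss always remains (Theorem~\ref{thm:gauss}).

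\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & one student & $n$ students\\
\midrule
Square loss \citep{medvedev} & $2$ & $2$\\
Cross-entropy, convex regularization & $1$ & $1$\\
Cross-entropy, early stopping & $2$ & $2^n$\\
\bottomrule
\end{tabular}
\caption{The largest $p$ for which $\SL=\TL^{p-o(1)}$ is possible as $\TL\to0$.}
\end{table}

\paragraph{Asymptotic Notation.} Logarithms are natural and $t_-=\max(-t,0)$. Constants $C$ and those in $O(\cdot)$ are absolute unless a subscript says otherwise. A tilde hides powers of $\log(1/\TL)$.

\section{Soft Labels, Random Features, and the Weak-to-Strong Setup}\label{sec:setup}

Inputs $x\sim\cD$ have labels $Y=Y(x)\in\{\pm1\}$. A predictor is an integrable function $f$, which assigns probability $\sigma(f(x))$ to the label $+1$, where $\sigma(z)=1/(1+e^{-z})$. We call $Yf$ its \emph{margin}. With $\ell(z)=\log(1+e^{-z})$, its loss is $\cL(f)=\E\,\ell(Yf)$, so the null loss is $\log2$.

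\paragraph{Weak-to-Strong Setup.} A teacher $g$ is trained on the population, and $\TL=\cL(g)$. A student $f$ is evaluated by $\SL=\cL(f)$, but is trained on its cross-entropy against the teacher:
\begin{equation}\label{eq:ce}
\cC(g,f)=\E\big[\sigma(g)\ell(f)+\sigma(-g)\ell(-f)\big]=\cL(f)+\E\big[\sigma(-Yg)\,Yf\big].
\end{equation}
The following is the notion of \citet{medvedev}, transferred to this loss.

\begin{definition}[Shrinking Optimality]
A predictor $f$ is \emph{shrinking-optimal} with respect to $g$ if $\cC(g,f)\le\cC(g,\alpha f)$ for all $\alpha\in[0,1]$. It is shrinking-optimal with respect to the labels if $\cL(f)\le\cL(\alpha f)$ for all $\alpha\in[0,1]$.
\end{definition}

\begin{condition}\label{cond}
The teacher is shrinking-optimal with respect to the labels.
\end{condition}

This holds, in particular, if the teacher minimizes $\cL$ over the span of its features.

\paragraph{Gradient Flow.} An \emph{early-stopped student} has a feature map $\Phi$ into a Hilbert space, with $\E\|\Phi(x)\|^2<\infty$. It outputs $f_T=\ip{w_T}{\Phi}$ for a stopping time $T$, where
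\begin{equation}\label{eq:gf}
\dot w_t=-\nabla F(w_t),\qquad w_0=0,\qquad F(w)=\cC(g,\ip w\Phi).
\end{equation}
The objective $F$ is convex and nonnegative, its gradient is Lipschitz, and $F(0)=\log2<1$. Convexity and Cauchy--Schwarz give two standard inequalities: for every $u$,
\begin{equation}\label{eq:evi}
\frac{d}{dt}\,\frac12\|w_t-u\|^2\le F(u)-F(w_t),\qquad \int_0^T\|\dot w_t\|\,dt\le\sqrt T .
\end{equation}

\paragraph{Random Feature Model.} Our lower bounds allow any features. For the matching upper bound we use a two-layer linear network with a random, fixed bottom layer.

\begin{model}[Linear Network]\label{model}
Let $\phi\in\R^3$ be a bounded random vector with $\ip{w^*}\phi>0$ almost surely for some $w^*$, and let $\tau>0$. The input is $x=(Y\phi,\xi)$, where $Y$ is a uniform sign, $\xi\sim N(0,\frac{\tau^2}mI_{m^2})$, and $Y,\phi,\xi$ are independent. Thus $Y$ is a linear threshold function of $x$. Hidden units are $\ip{u_i}x$ with independent $u_i\sim N(0,I)$. The teacher has $m$ units and minimizes $\cL$ over its top layer. The student is infinitely wide, so its kernel is $\ip x{x'}$ and it follows \eqref{eq:gf} with $\Phi(x)=x$.
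\end{model}

\section{Quantifying Weak-to-Strong Generalization under Cross-Entropy}

\begin{theorem}[Nearly Quadratic Improvement in a Linear Network]\label{thm:upper}
For every sufficiently small $\eps>0$ there are an instance $(\phi,\tau)$ of Model~\ref{model} and a stopping time $T$, all independent of $m$, with the following property. As $m\to\infty$, we have $\TL\to\eps$ in probability, and with probability tending to one,
\[
\SL\le\eps^2\,\exp\!\big(\sqrt{32\log(1/\eps)}\big)\,\log^C(1/\eps).
\]
\end{theorem}

In particular, the Performance Gap Recovered of \citet{burns}, which is $1-\SL/\TL$ here, tends to one. The student can represent the teacher exactly, so the improvement disappears if it is trained to convergence. The proof is in Appendix~\ref{app:rf}.

\section{The Limit of Weak-to-Strong Generalization under Cross-Entropy}

The rate in Theorem~\ref{thm:upper}, including the constant $32$, cannot be improved by any choice of features.

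\begin{theorem}[Limit of Early Stopping]\label{thm:lower}
Assume Condition~\ref{cond} and $\TL\le e^{-2}$. Every early-stopped student satisfies
\[
\SL\ \ge\ \frac{e^{-16}}{64}\cdot\frac{\TL^2\,\exp\sqrt{32\log(1/\TL)}}{\log^2(1/\TL)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The remaining results concern \emph{chains} $g=f^{(0)},f^{(1)},\dots,f^{(n)}$, in which each student has its own features and is trained against its predecessor. For a chain, $\SL=\cL(f^{(n)})$.

\paragraph{Explicit Regularization.} Suppose that $w$ minimizes $F+\Omega$, where $\Omega$ is convex, possibly infinite, and minimized at the origin. Since $\Omega(\alpha w)\le\Omega(w)$, the student is shrinking-optimal. This is what we mean by convex regularization. It includes ridge, the lasso and norm constraints. Let $h$ be the binary entropy, and let $h^{-1}$ take values in $[0,\frac12]$.

\begin{theorem}[Limit of Convex Regularization]\label{thm:reg}
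Assume Condition~\ref{cond}. Every chain of shrinking-optimal students satisfies
\[
\SL\ \ge\ -\log\big(1-h^{-1}(\TL)\big)=(1+o(1))\,\frac{\TL}{\log(1/\TL)}\qquad(\TL\to0).
\]
If $\cD$ is atomless, then for every value $\TL\in(0,\log2)$ a suitable teacher and a single student come arbitrarily close to this bound.
\end{theorem}

For the teacher of Theorem~\ref{thm:upper}, early stopping is therefore polynomially better than every convex regularizer on every feature space.

\paragraph{Gaussian Features.} The non-Gaussian coordinates in Model~\ref{model} are necessary. For $G\sim N(0,1)$ define
\[
\mathsf h(s)=\E\,h(\sigma(sG)),\qquad \mathsf h_\infty(s)=\E\,\ell(s|G|).
\]
Both decrease continuously from $\log2$ to $0$ on $[0,\infty)$.

\begin{theorem}[Limit for Gaussian Features]\label{thm:gauss}
Assume Condition~\ref{cond}. If every student in a chain is early-stopped and has a finite-dimensional centered Gaussian feature vector, then
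\[
\SL\ \ge\ \mathsf h_\infty\big(\mathsf h^{-1}(\TL)\big)\ >\ \tfrac12\TL .
\]
For every value $\TL\in(0,\log2)$, the middle expression is the infimum over such problems and chains. Its ratio to $\TL$ tends to $\frac12$ as $\TL\to0$.
\end{theorem}

This covers the Gaussian linear networks in which \citet{medvedev} obtained quadratic improvement for the square loss. Theorems~\ref{thm:reg} and~\ref{thm:gauss} are proved in Appendix~\ref{app:shrink}.

\paragraph{Bootstrapping.} For general features, each additional early-stopped student can nearly square the loss again.

\begin{theorem}[Limit of Bootstrapping]\label{thm:chain}
Fix an atomless $\cD$ and any labels. Let $\cL_n^*(\eps)$ be the infimum of $\SL$ over all teachers satisfying Condition~\ref{cond} with $\TL=\eps$, and all chains of $n$ early-stopped students. As $S=\log(1/\eps)\to\infty$,
\[
\log\frac1{\cL_n^*(\eps)}=2^nS-4(1+\sqrt2)\,(2^n-2^{n/2})\sqrt S+O_n(\log S).
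\]
\end{theorem}

\begin{theorem}[Every Edge Can Be Boosted]\label{thm:boost}
Let $\cD$ be atomless, and let $g$ be any teacher with $\TL<\log2$. As $\eps\to0$, the shortest chain of early-stopped students with $\SL\le\eps$ has length $\log_2\log(1/\eps)+O_g(1)$.
\end{theorem}

The proofs are in Appendix~\ref{app:chain}. The features in these two theorems are adapted to the task, as pre-trained features may be. The square-loss bound of \citet{medvedev} and Theorem~\ref{thm:reg} allow such features too, and rule out boosting in spite of them.

\section{How Does Early Stopping Double the Logits?}\label{sec:how}

This section is informal. The proofs do not depend on it.

\paragraph{Loss Becomes Entropy.} A teacher at its optimal temperature has entropy equal to its loss. A student's cross-entropy against the teacher is at least that entropy. If the student is shrinking-optimal, its own entropy is larger still. Such a student may correct every mistake of the teacher, but it remains as uncertain as the teacher was, and the loss charges for this. When $\TL=e^{-S}$, the student cannot have margin much above $S$ on almost all inputs.

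\paragraph{Gradient Flow Can Overshoot.} The point $w_T/2$ is equally far from both ends of the trajectory. So \eqref{eq:evi} gives $F(w_T)\le F(w_T/2)$: halving the logits never helps. Shrinking them by a smaller factor can help. This leaves room for margins near $2S$, and hence for loss near $e^{-2S}$.

\paragraph{The Cost of Turning.} Suppose the final margin is $\gamma$, and rescale so that $w_T=\gamma\ve$ for a unit vector $\ve$. When the objective equals $e^{-s}$, the point $s\ve$ is about as good as the current iterate, so convexity forces the flow to move toward it. This point travels from $0$ to $S\ve$. To finish far ahead of it, the flow must wait near the origin and then swing around it on a half circle of radius about $S$.

Let $\theta(s)$ be the angle turned so far. A fast turn spirals inward and loses radius at rate $S\theta'^2$. A slow turn loses radius at rate $1-\cos\theta$, relative to waiting, because the center keeps moving. The total loss of radius is
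\[
\int\big(1-\cos\theta+S\theta'^2\big)\,ds\ \ge\ 2\sqrt S\int_0^\pi\sqrt{1-\cos\theta}\,d\theta=\sqrt{32S}.
\]
Equality holds when $S\theta'^2=1-\cos\theta$, the separatrix of a pendulum. Our construction uses rare inputs with large features to steer the flow along this curve.

\section{General Results}

The theorems rest on three lemmas. Define the entropy and min-entropy of a predictor by
\[
H(f)=\cC(f,f)=\E\,h(\sigma(f)),\qquad H_\infty(f)=\E\,\ell(|f|).
\]
Monotonicity of $\ell$ and Gibbs' inequality give, for all $f$ and $f'$,
\begin{equation}\label{eq:basic}
H_\infty(f)\le\cL(f),\qquad H_\infty(f)\le H(f)\le\cC(f,f').
\end{equation}

\begin{lemma}[Shrinking and Entropy]\label{lem:entropy}
A predictor $f$ is shrinking-optimal with respect to $g$ if and only if $\cC(g,f)\le H(f)$. It is shrinking-optimal with respect to the labels if and only if $\cL(f)\le H(f)$. In either case equality holds if $f$ is optimal among its scalar multiples.
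\end{lemma}

The next lemma bounds the confidence of gradient flow in terms of its training objective. Put
\[
\Gamma(S)=2S-\sqrt{32S}+2\log(8S)+16 .
\]

\begin{lemma}[Confidence of Gradient Flow]\label{lem:conf}
If the flow \eqref{eq:gf} has $F(w_T)\ge e^{-S}$ for some $S\ge2$, then $H_\infty(f_T)\ge e^{-\Gamma(S)}$.
\end{lemma}

The last lemma constructs features that come within $O(\log S)$ of this exponent. It is robust to the teacher's errors, which by \eqref{eq:ce} enter the objective only through a linear term.

\begin{lemma}[Extremal Features]\label{lem:gadget}
Let $S$ be sufficiently large, $\beta=S^{-10}e^{-S}$, and $0<\mu\le e^{-3S}$. There is a bounded random vector $\phi\in\R^3$ with the following properties.
\begin{enumerate}
\item[(a)] For some $w^*$, we have $\ip{w^*}\phi>0$ almost surely.
\item[(b)] If $Z\sim N(0,I_3)$ is independent of $\phi$, then $\E\,\ell(\ip w{\phi+Z})\ge e^{-S}$ for all $w$.
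\item[(c)] Let $b=\E[\rho\,\phi]$ for a random variable $\rho\in[0,1]$. Assume that $\|b\|\le\beta$, or that $\rho$ is a constant at most $\beta/3$. Run gradient flow from zero on $F(w)=\E\,\ell(\ip w\phi)+\ip bw$. At some time $T$ we have $\ip{w_T}\phi\ge0$ almost surely, and with probability at least $1-\mu$ this margin equals a constant
\[
\gamma\ge2S-\sqrt{32S}-C\log S .
\]
\end{enumerate}
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:shrink}, \ref{app:lower} and~\ref{app:gadget}, respectively.

\section{Related Work}

\paragraph{Theory of Weak-to-Strong Generalization.} The closest work is \citet{medvedev}, from which we take the setup, shrinking optimality and the bootstrapping question. \citet{oliveira} attain the quadratic rate for ReLU features under a Gaussian universality assumption, and \citet{wu26} derive scaling laws for random feature ridge regression. Both use the square loss. \citet{charikar} bound the student's gain from below by its misfit with the teacher, and \citet{mulgund} extend this to other divergences, including KL. For classification, \citet{yao} bound the gain from above by a multiple of the square root of the misfit. Our limits depend on $\TL$ alone and are attained. Gains from repeated distillation in linear regression are studied by \citet{pareek}, and gains from mixing teacher and student predictions by \citet{dang}.

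\paragraph{Early Stopping and Calibration.} For least squares, \citet{ali} show that the risk of gradient flow is at most a constant times that of ridge regression. For smooth convex losses, \citet{wu25} show that the gradient descent and ridge paths have norms within constant factors of each other, using a discrete form of \eqref{eq:evi}. Under cross-entropy a constant factor in the logits is a power in the loss, and we find the sharp power. The geometry of convex gradient flows, including their ability to spiral, is studied by \citet{manselli} and \citet{daniilidis}. The identity between loss and entropy at the optimal temperature is standard in calibration \citep{guo,braverman}. The lower bound of Theorem~\ref{thm:reg} combines it with the argument of Fano's inequality.

\paragraph{Empirical Work.} \citet{burns} report gains from an auxiliary loss that rewards confidence and, in some tasks, from bootstrapping. They measure accuracy, whereas our results concern the loss itself.

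\section{Conclusion}

Under cross-entropy, weak-to-strong generalization is limited by the uncertainty that the student inherits. Convex regularization passes on all of the teacher's entropy. Early stopping can nearly square it, with the sharp rate \eqref{eq:law}, and can do so again in every generation.

Our constructions are extremal. They use rare inputs of very large norm and tuned stopping times, and the polynomial gain appears only at very small loss. We do not claim that typical data behave this way, and Theorem~\ref{thm:gauss} shows that Gaussian data do not. The lower bounds remain valid for noisy labels, but they then concern the total loss. We have not determined the limit for the excess loss in that case.

\appendix

\section{Proofs for Shrinking-Optimal Students}\label{app:shrink}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Since $\ell(z)=\ell(-z)-z$, we have $\cC(g,f)=\E[\ell(-f)-\sigma(g)f]$. Hence
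\[
\frac d{d\alpha}\cC(g,\alpha f)\Big|_{\alpha=1}=\E\big[(\sigma(f)-\sigma(g))f\big]=\cC(g,f)-H(f).
\]
By convexity in $\alpha$, shrinking optimality means that this derivative is nonpositive. Optimality among scalar multiples makes it zero. For the labels, replace $\sigma(g)$ by $\mathbf 1\{Y=1\}$.
\end{proof}

With \eqref{eq:basic}, the lemma shows that under Condition~\ref{cond} a chain of shrinking-optimal students satisfies
\begin{equation}\label{eq:mono}
\TL\le H(f^{(0)})\le H(f^{(1)})\le\dots\le H(f^{(n)}).
\end{equation}
Call a predictor \emph{$(\gamma,\delta)$-flat} if its margin equals $\gamma$ outside a set of probability at most $\delta$.

\begin{lemma}[Flat Teachers]\label{lem:flat}
Let $\cD$ be atomless and $\eps\in(0,\log2)$. For all small $\delta>0$ there is a $(\gamma_\delta,\delta)$-flat teacher with loss $\eps$ that is optimal among its scalar multiples. Moreover, $\sigma(-\gamma_\delta)\to h^{-1}(\eps)$ as $\delta\to0$.
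\end{lemma}

\begin{proof}
For $\gamma>0$, let $K>0$ solve $\delta K\sigma(K)=(1-\delta)\gamma\sigma(-\gamma)$. Give $g$ margin $-K$ on a set of probability $\delta$, and margin $\gamma$ elsewhere. Then $\frac d{d\alpha}\cL(\alpha g)=0$ at $\alpha=1$, so $\cL(g)=H(g)$. This quantity is continuous in $\gamma$ and lies within $\delta$ of the strictly decreasing function $h(\sigma(-\gamma))$. The intermediate value theorem gives $\gamma_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $p=\E\,\sigma(-Yf^{(n)})$. By \eqref{eq:mono} and concavity of $h$, we have $\TL\le h(p)$, so $p\ge h^{-1}(\TL)$. Jensen's inequality gives
\[
\SL=-\E\log\big(1-\sigma(-Yf^{(n)})\big)\ge-\log(1-p).
\]
The asymptotic form follows from $h(p)\sim p\log(1/p)$.

For sharpness, take the teacher of Lemma~\ref{lem:flat}, and let the student minimize $\cC(g,wY)$ over $w\in\R$. Then $\sigma(-w)=\E\,\sigma(-Yg)\to h^{-1}(\eps)$ as $\delta\to0$, and $\SL=-\log(1-\sigma(-w))$.
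\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We first show that gradient flow with Gaussian features is shrinking-optimal with respect to any $g$. Choose orthonormal coordinates in which $\Phi\sim N(0,\operatorname{diag}(\psi_i))$ and $a_i:=\E[\sigma(g)\Phi_i]\ge0$. Let $c(u)=\E\,\sigma'(\sqrt u\,G)$, which is $C^1$ and nonincreasing on $[0,\infty)$. Gaussian integration by parts gives
\[
\dot w_i=a_i-c(u)\psi_iw_i,\qquad u=\sum\nolimits_j\psi_jw_j^2 .
\]
Thus $w_i\ge0$ at all times. Differentiating once more,
\[
\ddot w_i=-c(u)\psi_i\dot w_i-2c'(u)\psi_iw_i\sum\nolimits_j\psi_jw_j\dot w_j .
\]
This is a linear system for $\dot w$ with nonnegative off-diagonal coefficients, so it preserves the nonnegative orthant. Initially $\dot w=a\ge0$. Hence $\ip w{\nabla F(w)}=-\ip w{\dot w}\le0$ at all times, which is shrinking optimality.

If $f^{(n)}$ has variance $s^2$, then \eqref{eq:mono} and \eqref{eq:basic} give $\TL\le\mathsf h(s)$ and $\SL\ge\mathsf h_\infty(s)$. This proves the first inequality.

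Next, $h(\sigma(z))=\ell(z)-z\ell'(z)$ implies $\mathsf h=\mathsf h_\infty-s\mathsf h_\infty'$. With $\varphi$ the standard normal density,
\[
s\,\mathsf h_\infty(s)=2\int_0^\infty\ell(t)\varphi(t/s)\,dt,\qquad
2\mathsf h_\infty-\mathsf h=(s\,\mathsf h_\infty)'=\frac2{s^3}\int_0^\infty t^2\ell(t)\varphi(t/s)\,dt .
\]
The last quantity is positive and $O(s^{-3})$, whereas $\mathsf h_\infty$ is of order $1/s$ as $s\to\infty$. This gives the second inequality and the limit $\frac12$.

For sharpness, let $x\sim N(0,I_2)$, $Y=\operatorname{sign}x_1$ and $\vartheta\in(0,\pi/2)$. Give $f^{(i)}$ a single feature, the component of $x$ along the direction at angle $(1-i/n)\vartheta$, and let $s_i$ be its optimal weight. The function $q(s)=\E[G\sigma(sG)]$ increases from $0$ to $\varphi(0)$. The optimality conditions are
\[
q(s_0)=\varphi(0)\cos\vartheta,\qquad q(s_i)=\cos(\vartheta/n)\,q(s_{i-1}).
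\]
Every $s_0>0$ arises for some $\vartheta$, and $s_n\to s_0$ as $n\to\infty$. Finally, $\TL=\mathsf h(s_0)$ by Lemma~\ref{lem:entropy}, and $\SL=\mathsf h_\infty(s_n)$. Large finite stopping times approximate these weights arbitrarily well.
\end{proof}

\section{Proof of the Limit of Early Stopping}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\gamma=-\log H_\infty(f_T)$, $\bar S=S+\log(8S)$ and $\eta=1-1/S$. Then $\Gamma(S)=2\bar S+16-\sqrt{32S}$. Since $\frac23S+16\ge\sqrt{32S}$, we have $\Gamma(S)\ge\frac43\bar S$. So we may assume $\gamma>\frac43\bar S$, and in particular $w_T\ne0$.

\emph{Step 1: a moving comparator.} Since $\ell(z)=\ell(|z|)+z_-$, the function $F(w)-H_\infty(\ip w\Phi)$ is nonnegative and positively homogeneous of degree one. For $z\ge0$ and $\alpha\in[0,1]$ we have $\ell(\alpha z)\le e^{-\alpha z}\le(2\ell(z))^\alpha$. Jensen's inequality therefore gives
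\begin{equation}\label{eq:scaled}
F(\alpha w_T)\le2e^{-\alpha\gamma}+\alpha F(w_T).
\end{equation}
For $t\in[0,T]$ put
\[
\Delta_t=F(w_t)-\tfrac34F(w_T)\in[e^{-S}/4,\,1],\qquad s_t=\log(2S/\Delta_t)\in(0,\bar S].
\]
Apply \eqref{eq:scaled} with $\alpha_t=s_t/\gamma\le\frac34$. By convexity,
\begin{equation}\label{eq:toward}
\ip{\nabla F(w_t)}{w_t-\alpha_tw_T}\ge F(w_t)-F(\alpha_tw_T)\ge\eta\Delta_t>0 .
\end{equation}

\emph{Step 2: a change of variables.} Let $\ve=w_T/\|w_T\|$, $\lambda=\gamma/\|w_T\|$ and
\[
y=\lambda(w_t-\alpha_tw_T)=\lambda w_t-s_t\ve .
\]
By \eqref{eq:toward}, neither $y$ nor $\nabla F(w_t)$ vanishes. Since $\dot s_t=\|\nabla F\|^2/\Delta_t>0$, we may use $s$ as the time variable, and denote its derivatives by primes. Then
\[
y'=p-\ve,\qquad p=-\frac{\lambda\Delta_t\nabla F}{\|\nabla F\|^2},\qquad \ip py\le-\eta\|p\|^2,
\]
where the last inequality is \eqref{eq:toward}.

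Let $r=\|y\|$, and let $\theta\in[0,\pi]$ be the angle between $y$ and $-\ve$. Both are Lipschitz in $s$. Taking radial and angular components gives, almost everywhere,
\[
r'\le\cos\theta-\eta\|p\|^2/r,\qquad r\theta'\le\|p\|-\sin\theta .
\]
On the set where $\theta\in\{0,\pi\}$, the second inequality holds because $\theta'=0$ almost everywhere on that set.

\emph{Step 3: a potential.} Define
\[
J(\theta)=\int_0^\theta\sqrt{1-\cos\vartheta}\,d\vartheta,\qquad W=r+2\sqrt{\eta r}\,J(\theta),
\]
and write $j=\sqrt{1-\cos\theta}$. We have $J(\pi)=\sqrt8$. Also $J\cos\theta\le j\sin\theta$. This is clear for $\theta\ge\pi/2$, and otherwise follows from $J\le j\theta\le j\tan\theta$. Hence
\begin{align*}
W'&=r'+\sqrt{\eta/r}\,\big(Jr'+2j\,r\theta'\big)\\
&\le\cos\theta-\frac{\eta\|p\|^2}r+2j\sqrt{\frac\eta r}\,\|p\|+\sqrt{\frac\eta r}\,\big(J\cos\theta-2j\sin\theta\big)
\ \le\ \cos\theta+j^2=1 .
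\end{align*}
At $t=0$ we have $y=-s_0\ve$, so $W=s_0$. At $t=T$ we have $\theta=\pi$ and $r=\gamma-s_T$. Thus the final radius satisfies $r+2\sqrt{8\eta r}\le s_T\le\bar S$, and
\[
r\le\Big(\sqrt{\bar S+8\eta}-\sqrt{8\eta}\Big)^2\le\bar S+16-\sqrt{32\eta\bar S}.
\]
For $S\ge2$ we have $\eta\log(8S)\ge1$, so $\eta\bar S\ge S$. Therefore $\gamma=s_T+r\le\Gamma(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:basic} and Lemma~\ref{lem:entropy}, $F(w_T)\ge H(g)\ge\TL$. Apply Lemma~\ref{lem:conf} with $S=\log(1/\TL)$, and use $\SL\ge H_\infty(f_T)$.
\end{proof}

\section{Construction of the Extremal Features}\label{app:gadget}

We prove Lemma~\ref{lem:gadget}. Throughout, $S$ is sufficiently large. We first build a path for an idealized objective. We then define $\phi$ and show that the actual flow follows this path.

\subsection{The Reference Path}

In $\R^2$, let $\ve=(1,0)$, $\vn_\vartheta=(-\cos\vartheta,\sin\vartheta)$ and $\va_\vartheta=(\sin\vartheta,\cos\vartheta)$. Then $\va_\vartheta=\partial_\vartheta\vn_\vartheta$ and $\ip{\va_{\vartheta'}}{\vn_\vartheta}=\sin(\vartheta-\vartheta')$. Define
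\[
\theta(s)=4\arctan e^{(s-S)/\sqrt{2S}}\quad(s\le S),\qquad\theta(s)=\pi\quad(s\ge S).
\]
For $s<S$,
\begin{equation}\label{eq:theta}
\theta'=\sqrt{(1-\cos\theta)/S}\le\sqrt{2/S},\qquad 0\le(\log\theta')'\le1/\sqrt{2S}.
\end{equation}
Define $s_0,s_1$ by $\theta(s_0)=1/S$ and $\theta(s_1)=\pi-1/S$. Then $S-s_0=O(\sqrt S\log S)$ and $S-s_1\le1$. A change of variables gives
\begin{equation}\label{eq:action}
\int_{s_0}^{s_1}(1-\cos\theta)\,ds=S\int_{s_0}^{s_1}\theta'^2\,ds\le\sqrt{8S}.
\end{equation}
The idealized objective, for $z\in\R$ and $v\in\R^2$, is
\[
\Lambda(z,v)=\ell(z)+N(v-z\ve),\qquad N(y)=\int_{s_0}^\infty\ip{\va_{\theta(\zeta)}}y_-\,e^{-\zeta}\,d\zeta .
\]
For $s\in[s_0,s_1]$ put
\[
k(s)=\int_s^\infty\va_{\theta(\zeta)}e^{-\zeta}d\zeta,\qquad P(s)=\ip{k(s)}\ve,\qquad \bar z(s)=\log\frac{1-P(s)}{P(s)} .
\]
We have $N(y)\ge-\ip{k(s)}y$ for all $y$, with equality on the ray through $\vn_{\theta(s)}$. Also $\ell(z)\ge\ell(\bar z)-P(z-\bar z)$, because $\ell'(\bar z)=-P$. Adding these inequalities shows that, for any $r\ge0$ and $\bar v=\bar z\ve+r\vn_{\theta(s)}$,
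\begin{equation}\label{eq:subgrad}
\Lambda(z,v)\ge\Lambda(\bar z,\bar v)-\ip{k(s)}{v-\bar v}\qquad\text{for all }z,v.
\end{equation}

\begin{lemma}\label{lem:path}
There are $C^1$ functions $r$ and $t$ on $[s_0,s_1]$, with $0<r\le\bar z\le2S$, $t'>0$, $t(s_0)=0$ and $t(s_1)\le S^2e^S$, such that $\bar v=\bar z\ve+r\vn_\theta$ satisfies
\[
\frac{d\bar v}{dt}=k,\qquad \|\bar v(s_0)\|\le2,\qquad\|\bar v(s_1)-\bar\gamma\ve\|\le2
\]
for a number $\bar\gamma$ with $2S-\sqrt{32S}-O(\log S)\le\bar\gamma\le3S$.
\end{lemma}

\begin{proof}
The function $P$ is decreasing and $P(s)\le e^{-s}$. So $\bar z$ is increasing and $\bar z(s)\ge s-1$. Since $\theta'\le1$,
\[
P(s_1)\ge e^{-S}\int_{s_1}^S\theta'\sin\theta\,ds=e^{-S}\big(1-\cos(1/S)\big).
\]
Writing $z_1=\bar z(s_1)$, we obtain $S-2\le z_1\le S+O(\log S)$ and $z_1-\bar z(s_0)=O(\sqrt S\log S)$.

Decompose $k=e^{-s}(A\va_\theta-B\vn_\theta)$, where
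\[
A=\int_0^\infty\cos\big(\theta(s+u)-\theta(s)\big)e^{-u}du,\qquad B=\int_0^\infty\sin\big(\theta(s+u)-\theta(s)\big)e^{-u}du .
\]
By \eqref{eq:theta}, $A\ge1-2/S$. Using $\sin x\le x$ and integrating by parts,
\[
0\le B\le\int_0^\infty\theta'(s+u)e^{-u}du\le\frac{\theta'(s)}{1-1/\sqrt{2S}} .
\]
Thus $0\le B/A\le(1+O(S^{-1/2}))\,\theta'$.

The components of the equation $\bar v'=t'k$ along $\va_\theta$ and $\vn_\theta$ are equivalent to
\begin{equation}\label{eq:ode}
t'=\frac{e^s}A\,(r\theta'+\bar z'\sin\theta),\qquad
(\bar z-r)'=(1-\cos\theta)\,\bar z'+\frac BA\,r\theta'+\frac BA\,\bar z'\sin\theta .
\end{equation}
The second equation is linear in $r$. Solve it with $r(s_0)=\bar z(s_0)$, and define $t$ by the first.

Up to the first zero of $r$, if there is one, the three terms on the right of the second equation are nonnegative. So $r\le\bar z\le z_1$ there. We bound the integral of each term.
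\begin{itemize}
\item Write $\bar z=s-1+q(s)$, where $q\ge0$ and $q(s_1)=O(\log S)$. Since $1-\cos\theta$ is increasing, integration by parts gives $\int_{s_0}^{s_1}(1-\cos\theta)q'\le2q(s_1)$. By \eqref{eq:action}, the first term contributes at most $\sqrt{8S}+O(\log S)$.
\item The second contributes at most $(1+O(S^{-1/2}))\,z_1\int_{s_0}^{s_1}\theta'^2\le\sqrt{8S}+O(1)$.
\item The third contributes at most $O(S^{-1/2})\,(z_1-\bar z(s_0))=O(\log S)$.
\end{itemize}
Hence $\bar z-r\le\sqrt{32S}+O(\log S)$, which is less than $\bar z(s_0)$. So $r$ has no zero, and these bounds hold on all of $[s_0,s_1]$. It follows that $t'>0$ and $t(s_1)\le2e^S(\pi+1)z_1\le S^2e^S$.

Finally, $\|\bar v(s_0)\|=\bar z(s_0)\|\ve+\vn_{1/S}\|\le z_1/S\le2$. The number $\bar\gamma=z_1+r(s_1)$ lies in the stated range, and $\|\bar v(s_1)-\bar\gamma\ve\|\le r(s_1)/S\le2$.
\end{proof}

\subsection{The Features}

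Write a weight vector as $w=(\omega,v)\in\R\times\R^2$, and set $z=e^S\omega$. This scaling makes $z$ a fast variable. We regard $\Lambda$ as a function of $w$. Let $\kappa=S^{-5}e^{-S}$, and define three linear functionals
\[
\chi_1(w)=\ip{\va_{1/S}}{v-z\ve},\qquad\chi_2(w)=\ip{\va_\pi}{v-z\ve},\qquad\chi_3(w)=(1+1/S)z-\ip v\ve .
\]
Let $\nu$ be the following measure on linear functionals. It gives weight $e^{-\zeta}d\zeta$ to $w\mapsto\ip{\va_{\theta(\zeta)}}{v-z\ve}$ for $\zeta\ge s_0$, and it has an additional atom of weight $\kappa$ at each $\chi_i$. Its total mass $\bar\nu$ is at most one. Define $\phi$ by
\[
\ip w\phi=\begin{cases}z&\text{with probability }1-\mu,\\ \bar\nu\,\chi(w)/\mu,\ \text{ where }\chi\sim\nu/\bar\nu,&\text{with probability }\mu.\end{cases}
\]
Let $\Pi=\sum_i(\chi_i)_-$. Since $0\le\ell(u)-u_-\le1$,
\begin{equation}\label{eq:loss}
0\le\E\,\ell(\ip w\phi)-\big[(1-\mu)\ell(z)+N(v-z\ve)+\kappa\Pi(w)\big]\le\mu .
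\end{equation}
Every $\va_\vartheta$ with $\vartheta\in[1/S,\pi]$ is a nonnegative combination of $\va_{1/S}$ and $\va_\pi$. So $\Pi(w)=0$ implies $\chi(w)\ge0$ for every $\chi$ in the support of $\nu$.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}(a)]
Let $w^*$ have $z=1$ and $v=\ve+\frac1{2S}\vn_{\pi+1/(2S)}$. Then $\|w^*\|\le2$ and $\chi_3(w^*)\ge1/(2S)$. For $\vartheta\in[1/S,\pi]$ we have $\ip{\va_\vartheta}{v-\ve}\ge\frac1{2S}\sin\frac1{2S}$. Hence
\begin{equation}\label{eq:margin}
\chi(w^*)\ge1/(5S^2)\quad\text{on the support of }\nu.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}(b)]
If $z\le2\|w\|+1$, the first case in the definition of $\phi$ contributes at least $\frac12\ell(1)\Pr(G\le-2)\ge e^{-S}$.

Otherwise $z>2\|v\|+1$. Then $\ip{\va_{\theta(\zeta)}}{v-z\ve}\le-1/\sqrt2$ whenever $\theta(\zeta)\in[\pi/4,3\pi/4]$. By \eqref{eq:theta}, these $\zeta$ form a subinterval of $[s_0,S]$ of length at least $\sqrt2$. Jensen's inequality and \eqref{eq:loss} give $\E\,\ell(\ip w{\phi+Z})\ge N(v-z\ve)\ge e^{-S}$.
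\end{proof}

\subsection{The Flow Follows the Reference Path}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}(c)]
Since $\rho\in[0,1]$, we have $F\ge0$, so \eqref{eq:evi} applies. The definition of $\phi$ gives $|\E\ip w\phi|\le3|z|+\|v\|$. Under either assumption on $b$, therefore,
\[
|\ip bw|\le\beta(|z|+\|v\|).
\]

\emph{Step 1: $F$ is close to $\Lambda$.} Let $D=F-\Lambda$. Considering $\chi_1$ when $z\ge0$ and $\chi_3$ when $z<0$ shows that $|z|\le2S(\Pi(w)+\|v\|)$. Since $\mu\le\beta$ and $4S\beta\le\kappa$, \eqref{eq:loss} gives
\[
D(w)\ge\kappa\Pi(w)-\beta(1+2|z|+\|v\|)\ge-5S\beta(1+\|v\|).
\]
Parametrize the path of Lemma~\ref{lem:path} by $t\in[0,T_1]$, where $T_1=t(s_1)$, and let $\bar w=(e^{-S}\bar z,\bar v)$. Both $\bar z$ and $\|\bar v\|$ are $O(S)$, so \eqref{eq:loss} also gives $D(\bar w)\le O(\kappa S)$.

\emph{Step 2: tracking.} Let $\mathcal E=\frac12\omega^2+\frac12\|v-\bar v\|^2$, so that $\mathcal E(0)\le2$. By convexity of $F$ and \eqref{eq:subgrad},
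\[
\dot{\mathcal E}=\ip{\dot w}{w-\bar w}-\ip k{v-\bar v}+e^{-S}\bar z\,\dot\omega
\le D(\bar w)-D(w)+2Se^{-S}\|\dot w\| .
\]
As long as $\mathcal E\le3$, we have $\|v\|=O(S)$, and hence $D(\bar w)-D(w)\le O(\kappa S)$. By \eqref{eq:evi}, the increase of $\mathcal E$ during this period is at most
\[
O(\kappa ST_1)+2Se^{-S}\sqrt{T_1}=O(S^{-2}).
\]
So $\mathcal E\le3$ on all of $[0,T_1]$. With $u=(e^{-S}\bar\gamma,\bar\gamma\ve)$, we conclude that $\|w_{T_1}-u\|\le\sqrt6+2+o(1)\le5$.

\emph{Step 3: the flow stays near $u$.} At $u$ we have $v=z\ve$ and $\Pi=0$. Thus $F(u)\le\ell(\bar\gamma)+\mu+6S\beta\le7S\beta$. Let $I=[T_1,T_1+S^3/\kappa]$. By \eqref{eq:evi}, the quantity $\frac12\|w_t-u\|^2$ grows by at most $7S^4\beta/\kappa=7/S$ on $I$. Hence $\|w_t-u\|\le6$ on $I$.

\emph{Step 4: all margins become nonnegative.} Suppose that $\Pi(w_t)>0$ for all $t\in I$. We have
\[
\frac d{dt}\ip{w_t}{w^*}=\E\big[\sigma(-\ip{w_t}\phi)\,\ip{w^*}\phi\big]-\ip b{w^*},
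\]
and the integrand is positive. By \eqref{eq:margin}, an atom $\chi_i$ with $\chi_i(w_t)<0$ contributes at least $\kappa/(10S^2)$. So the derivative is at least $\kappa/(10S^2)-3\beta\ge\kappa/(20S^2)$, and $\ip{w_t}{w^*}$ grows by at least $S/20$ on $I$. Step 3 allows a growth of at most $24$, which is a contradiction.

Thus $\Pi(w_T)=0$ for some $T\in I$. At that time $\chi(w_T)\ge0$ on the support of $\nu$. In particular, $\chi_3(w_T)\ge0$ gives
\[
z\ge\frac{\ip v\ve}{1+1/S}\ge\frac{\bar\gamma-6}{1+1/S}\ge\bar\gamma-9 .
\]
Take $\gamma=z$.
\end{proof}

\section{The Construction Applied to Linear Random Feature Networks}\label{app:rf}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $S$ by $\eps=S^{-12}e^{-S}$, and take $\phi$ from Lemma~\ref{lem:gadget} with $\mu=e^{-3S}$.

\emph{Step 1: the choice of $\tau$ and $T$.} For a positive definite $3\times3$ matrix $R$, let
\[
Q_R(w)=\E\,\ell\big(\ip w{\phi+R^{1/2}Z}\big).
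\]
This function is strictly convex and coercive in $w$, and jointly continuous in $(R,w)$. So its minimizer $w_R$, its minimum $V(R)$, and the vector
\[
b_R=\E[\rho_R\,\phi],\qquad\text{where }\rho_R=\sigma\big(-\ip{w_R}{\phi+R^{1/2}Z}\big),
\]
are continuous in $R$. By part (a), $V(\tau^2I)\to0$ as $\tau\to0$. By part (b), $V(I)>\eps$. Choose $\tau\in(0,1)$ with $V(\tau^2I)=\eps$, and write $b,\rho$ for the values at $R=\tau^2I$.

Stationarity of $w_R$ gives $b=-\tau\,\E[\rho Z]$. Since $\sigma(-u)\le\ell(u)$, we have $\E\rho\le\eps$. Thus
\[
\|b\|\le S\eps+\E\big[\|Z\|\,\mathbf 1\{\|Z\|>S\}\big]\le2S\eps\le\beta .
\]
So part (c) applies to $b$. Let $F^\circ$, $w^\circ_t$ and $T$ be its objective, flow and stopping time. Then
\begin{equation}\label{eq:ideal}
\E\,\ell(\ip{w_T^\circ}\phi)\le S^Ce^{-2S+\sqrt{32S}}+e^{-3S}.
\end{equation}

\emph{Step 2: the teacher.} Split its bottom layer as $[U_1\ U_2]$, with $U_1\in\R^{m\times3}$ and $U_2\in\R^{m\times m^2}$. Let $\Sigma=\frac{\tau^2}mU_2U_2^\top$. For a top layer $a$, the margin is $\ip{U_1^\top a}\phi$ plus an independent centered Gaussian of variance $a^\top\Sigma a$. The loss is strictly increasing in this variance. Subject to $U_1^\top a=w$, the least variance is $w^\top Rw$, where
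\[
R=(U_1^\top\Sigma^{-1}U_1)^{-1}.
\]
Therefore $\TL=V(R)$ and $\E[\sigma(-Yg)\phi]=b_R$.

With probability at least $1-2e^{-m/2}$, all singular values of $U_2$ lie within $2\sqrt m$ of $m$ \citep[Corollary 5.35]{vershynin}. Also $U_1^\top U_1/m\to I_3$ in probability. Hence $R\to\tau^2I$, $\TL\to\eps$ and $b_R\to b$ in probability.

\emph{Step 3: the student.} Write its weights as $(w_t,\tilde w_t)\in\R^3\times\R^{m^2}$. By \eqref{eq:evi}, $\|\tilde w_t\|\le\sqrt T$ for $t\le T$. So $\E|\ip{\tilde w_t}\xi|\le\sqrt{T/m}$. By \eqref{eq:ce},
\[
\dot w_t=\E\big[\sigma\big(-\ip{w_t}\phi-Y\ip{\tilde w_t}\xi\big)\,\phi\big]-b_R .
\]
This differs from $-\nabla F^\circ(w_t)$ by at most $\delta_m=\|b_R-b\|+\sqrt{T/m}\,\E\|\phi\|$. Since $\nabla F^\circ$ is monotone, $\|w_T-w_T^\circ\|\le T\delta_m$, which tends to zero in probability. So $\SL$ converges in probability to the left side of \eqref{eq:ideal}. The theorem follows because $S=\log(1/\eps)-O(\log\log(1/\eps))$.
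\end{proof}

\section{Proofs for Bootstrapping}\label{app:chain}

When a student is trained against a flat predictor, we let its features vanish on the exceptional set. Up to a rescaling of time, it then follows the flow for the conditional distribution on the remaining set, which we call the \emph{good set}. Since $\cD$ is atomless, we can prescribe any law for $Y\Phi(x)$ on the good set.

\begin{lemma}[Doubling Step]\label{lem:double}
There are absolute constants $\gamma_0,C_0$ with the following property. Let $f$ be $(\gamma',\delta)$-flat, with $\gamma'\ge\gamma\ge\gamma_0$ and $\delta<1$. For every $\mu>0$, some early-stopped student of $f$ has nonnegative margins and is $(\gamma'',\delta+\mu)$-flat, where
\[
\gamma''\ge\Gamma_-(\gamma):=2\gamma-\sqrt{32\gamma}-C_0\log\gamma .
\]
Its loss is at most $e^{-\gamma''}+\delta+\mu$.
\end{lemma}

\begin{proof}
Define $S$ by $S^{-10}e^{-S}=3e^{-\gamma}$, so that $\gamma-O(\log\gamma)\le S\le\gamma$. We may assume $\mu\le e^{-3S}$. On the good set, give $Y\Phi$ the law of $\phi$ from Lemma~\ref{lem:gadget}. By \eqref{eq:ce}, part (c) applies with the constant $\rho=\sigma(-\gamma')\le\beta/3$.
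\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
By \eqref{eq:basic} and Lemma~\ref{lem:conf}, if $H(f^{(i)})\ge e^{-S'}$ with $S'\ge2$, then
\begin{equation}\label{eq:iterate}
H(f^{(i+1)})\ge H_\infty(f^{(i+1)})\ge e^{-\Gamma(S')} .
\end{equation}
Starting from $H(g)\ge\eps$, we get $\log(1/\cL_n^*)\le\Gamma^{\circ n}(S)$, where $\Gamma^{\circ n}$ is the $n$-th iterate.

Conversely, for small $\eps$ and $\delta$ the teacher of Lemma~\ref{lem:flat} has $\gamma_\delta\ge S$. Apply Lemma~\ref{lem:double} $n$ times, and let $\delta$ and all the $\mu$ tend to zero. This gives $\log(1/\cL_n^*)\ge\Gamma_-^{\circ n}(S)$.

Both maps have the form $2S-\sqrt{32S}+O(\log S)$. By induction their iterates equal $2^nS-c_n\sqrt S+O_n(\log S)$, where $c_0=0$ and $c_{n+1}=2c_n+\sqrt{32}\cdot2^{n/2}$. The solution is $c_n=4(1+\sqrt2)(2^n-2^{n/2})$.
\end{proof}

To start from an arbitrary teacher, we also need to increase margins that are too small for Lemma~\ref{lem:double}. We use the subgradient flow $\dot w\in-\partial F(w)$, which has a unique Lipschitz solution for every finite convex function on $\R^d$ and every initial point \citep[Theorem 3.1]{brezis}. For two such flows, the subgradient inequality gives
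\begin{equation}\label{eq:stable}
\frac d{dt}\,\frac12\|w-w^\circ\|^2\le(F-F^\circ)(w^\circ)-(F-F^\circ)(w).
\end{equation}
In particular, if $F\to F^\circ$ locally uniformly, the flows from zero converge on bounded time intervals.

\begin{lemma}[Overshooting Any Margin]\label{lem:small}
Fix $\gamma_*>0$. For $w=(z,p,q)$ define
\[
\chi_1=2(p+q-13z/\gamma_*),\qquad\chi_2=2(p-12z/\gamma_*),\qquad\chi_3=z/\gamma_*-q,
\]
and let $F^\circ=\ell(z)+\sigma(-\gamma_*)z+\kappa\sum_i(\chi_i)_-$. For sufficiently small $\kappa>0$, the subgradient flow of $F^\circ$ from zero has $z>\gamma_*$ at some time.
\end{lemma}

\begin{proof}
We have $\dot z=\sigma(-z)-\sigma(-\gamma_*)+O_{\gamma_*}(\kappa)$. Use the slow time $s=\kappa t$ and let $\kappa\to0$. Then $z$ stays bounded and tends to $\gamma_*$ at every $s>0$.

Now freeze $z=\gamma_*$. The subgradient flow of $\sum_i(\chi_i)_-$ in $(p,q)$ has successive velocities $(4,2)$, $(4,1)$, $(2,-1)$ and $(0,-1)$. It visits
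\[
(0,0),\ (2,1),\ (10,3),\ (12,2),\ (12,1)\qquad\text{at}\quad s=0,\ \tfrac12,\ \tfrac52,\ \tfrac72,\ \tfrac92 .
\]
As in \eqref{eq:stable}, the squared distance from the actual $(p,q)$ to this path has $s$-derivative at most $O_{\gamma_*}(|z-\gamma_*|)$. So this distance tends to zero. With $u=(\gamma_*,12,1)$, the change of $\ip wu$ between $s=\frac72$ and $s=\frac92$ therefore tends to $-1$.

All three $\chi_i$ vanish at $u$, so
\[
\frac d{dt}\ip wu=\gamma_*\big(\sigma(-z)-\sigma(-\gamma_*)\big).
\]
This is negative only when $z>\gamma_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Since $H(g)>0$ and $\Gamma(S)\le2S+O(1)$, \eqref{eq:iterate} shows that $n$ students have loss at least $\exp(-O_g(2^n))$. This gives the lower bound on the length.

For the upper bound, call $\gamma>0$ \emph{reachable} if there is an $n$ such that, for every $\delta>0$, some chain of $n$ early-stopped students ends in a $(\gamma,\delta)$-flat predictor. By Jensen's inequality, $\E\,\sigma(Yg)\ge e^{-\TL}>\frac12$. So the student with the single feature $Y$ acquires a positive weight, and some $\gamma$ is reachable.

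Suppose that the supremum $\gamma_*$ of the reachable values is finite. Fix $\kappa$ as in Lemma~\ref{lem:small}, and a level $\gamma_{**}>\gamma_*$ that $z$ exceeds at some time along that flow. Take a reachable $\gamma'$, a number $\gamma\in(0,\gamma')$ and $K>1$. Extend a chain ending in a $(\gamma',\delta)$-flat predictor by two students, using a subset $E$ of the good set with conditional probability $\mu$.

The first student has one feature, equal to $KY$ on $E$ and to $Y$ on the rest of the good set. The derivative of its objective at weight $\gamma$ is $\sigma(-\gamma')-\sigma(-\gamma)+O(K\mu)$, which is negative for small $\mu$. So its flow reaches weight $\gamma$, and we stop it there.

The second student has weights $(z,p,q)$. Split $E$ into three parts of equal probability. Let the margin be $3\kappa\chi_i/\mu$ on the $i$-th part, and $z$ on the rest of the good set. By \eqref{eq:ce}, the objective is
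\[
(1-\mu)\big[\ell(z)+\sigma(-\gamma)z\big]+\sum_{i=1}^3\Big[\frac\mu3\,\ell\Big(\frac{3\kappa\chi_i}\mu\Big)+\sigma(-K\gamma)\,\kappa\chi_i\Big].
\]
It converges locally uniformly to $F^\circ$ as $(\gamma,K,\mu)\to(\gamma_*,\infty,0)$. By \eqref{eq:stable}, we can fix $\gamma',\gamma$ and $K$ so that, for all small $\mu$, its flow passes through $z=\gamma_{**}$. Stopping there gives a $(\gamma_{**},\delta+\mu)$-flat predictor. So $\gamma_{**}$ is reachable, which is a contradiction.

Arbitrarily large margins are therefore reachable. For a sufficiently large fixed $\gamma$, the iterates $\gamma_j=\Gamma_-^{\circ j}(\gamma)$ grow at least geometrically and satisfy $\gamma_{j+1}\ge2\gamma_j(1-C/\sqrt{\gamma_j})$. The product of the factors $1-C/\sqrt{\gamma_j}$ converges to a positive number, so $\gamma_j\ge c\,2^j$ for some $c>0$.

Reach a margin at least $\gamma$ with $O_g(1)$ students. Then apply Lemma~\ref{lem:double} $j=\log_2\log(1/\eps)+O(1)$ times, keeping the total exceptional probability below $\eps/2$. The final loss is at most $e^{-\gamma_j}+\eps/2\le\eps$.
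\end{proof}

\end{document}
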